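# Efficient Active Learning of Halfspaces: a Logarithmic Factor for Typical Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider labeling a pool of $m$ points in $\mathbb R^d$ by querying an unknown halfspace. Gonen, Sabato and Shalev-Shwartz gave an efficient learner that comes within a factor $O(\ln(1/P(h)))$ of the optimal worst-case number of queries, where $h$ is the target and $P$ is the uniform prior. This factor can be linear in $d$ for all targets at once. We give an efficient learner whose factor, on every pool, is $O(\ln m+\sqrt{\ln(1/\delta)})$ for all targets outside a set of prior probability $\delta$, simultaneously for all $\delta\ge e^{-d}$. This factor involves neither the dimension nor a margin. It follows from a bound for an arbitrary unknown distribution of the target, in terms of its Kullback–Leibler divergence from the prior. The bound holds for every log-concave prior and covers a fixed target as its extreme case. When the target is drawn from the prior, a simpler learner has expected factor $O(\ln m/\ln\ln m)$.

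## 1 Introduction

In pool-based active learning, the learner sees $m$ unlabeled examples and must label all of them while asking for few labels. Some pools force every learner to ask for almost everything (Dasgupta, 2005). A learner is therefore judged against $\mathrm{OPT}_{\max}$, the best worst-case number of queries achievable on the given pool.

Gonen et al. (2013) proved a target-dependent guarantee of this kind. Fix a prior $P$ and a target $h$. Their main theorem states that an $\alpha$-approximately greedy learner that ends with a $\beta$-approximate majority vote is correct after
$$\alpha\Big(2\ln\frac1{P(h)}+\ln\frac{\beta}{1-\beta}\Big)\,\mathrm{OPT}_{\max}$$
queries. For halfspaces with the uniform prior on the unit ball, their algorithm ALuMA does this in polynomial time, with $\alpha=4$ and $\beta=2/3$. Its approximation factor is $O(d\ln(2/\gamma))$ on targets of margin $\gamma$. They left open whether the dependence on $d$ is needed.

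The quantity $\ln(1/P(h))$ is large even for ordinary targets. If the pool contains an orthonormal basis, it is at least $d\ln 2$ for every $h$. We show that the approximation factor need only reflect how *atypical* the target is.

Let the target be drawn from any distribution $Q$, unknown to the learner, and put $K=\mathrm{KL}(Q\|P)$. The earlier factor has mean of order
$$\mathbb E_{h\sim Q}\ln(1/P(h))=\mathrm{Ent}(Q)+K,$$
where $\mathrm{Ent}$ denotes entropy. Our learner uses
$$O\Big((\mathrm{OPT}_{\max}+K)\big(\ln m+\sqrt{\min\{K,\mathrm{OPT}_{\max}\}}\big)\Big)$$
queries in expectation. For $K\le \mathrm{OPT}_{\max}$, the factor is thus $O(\ln m+\sqrt K)$. The entropy, which can be of order $d\ln m$, is replaced by $\ln m$, and the divergence is replaced by its square root.

One learner satisfies this bound for all $Q$. It follows that its approximation factor, as a function of the target, exceeds $O(\ln m)$ only on a set with a sub-Gaussian tail, down to probability $e^{-d}$. The learner always returns the correct labeling and needs no budget or margin as input. On no target does its expected cost exceed the budget in the guarantee for ALuMA.

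Several ingredients are classical. Testing a candidate labeling on a set of points that specifies it, and alternating such tests with balanced queries, comes from exact learning (Hegedüs, 1995; see Bshouty, 2018). Taking a center of gravity as the candidate is the cutting-plane method, based on the inequality of Grünbaum (1960); Maass and Turán (1994) used cutting planes to learn halfspaces. We also reweight the pool in the spirit of Clarkson (1995). Our analysis applies the cutting-plane argument separately to each event "the candidate mislabels $x$", and follows the posterior probabilities of these $m$ events. It shows that a failed test makes progress on most of the pool at once.

## 2 On the obstacles to a dimension-free factor

Call a set of pool points a *teaching set* for a hypothesis $c$ if no other hypothesis agrees with $c$ on it. Let $\mathrm{TD}$ be the smallest integer such that every hypothesis has a teaching set of at most that size (Goldman and Kearns, 1995).

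A natural learner picks a central candidate and queries its teaching set. Either the candidate is confirmed, or the version space loses a constant fraction of its mass. This gives $O(\mathrm{TD}\cdot(1+\ln(1/P(h))))$ queries. The product arises because each test is credited with only a constant amount of progress. To obtain roughly the sum of the two quantities, we need another measure of progress. We also need an assumption on the prior.

**Example 1.** Let each hypothesis label exactly one of the $m$ points positive, and let $P$ be uniform. Then $\mathrm{TD}=1$ and $\ln(1/P(h))=\ln m$. Yet every learner needs $\Omega(m)$ queries on average to locate the positive point.

In this example every hypothesis makes some very unlikely prediction, so there is no central candidate. We will show that the existence of central candidates is a sufficient assumption, and that halfspaces satisfy it.

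A second obstacle appears when the target is not drawn from $P$. A single unlikely event can then spoil an entire test. Our learner therefore searches cheaply for a counterexample before paying for a full test.

## 3 Definitions and Preliminaries

The pool is a set $X$ of $m\ge3$ points. We identify hypotheses that agree on $X$, so that $\mathcal H\subseteq\{\pm1\}^X$, and we assume $|\mathcal H|\ge2$. The prior $P$ gives positive probability to every member of $\mathcal H$. A *version space* is a nonempty set consisting of all hypotheses that agree with some partial labeling of $X$.

Every learner we consider must output the target $h\in\mathcal H$. Let $N(\mathcal A,h)$ be the number of distinct points that $\mathcal A$ queries on target $h$, averaged over its own randomness. For a distribution $Q$ on $\mathcal H$, write $N(\mathcal A,Q)=\mathbb E_{h\sim Q}N(\mathcal A,h)$. The minimum of $\max_hN(\mathcal A,h)$ over deterministic learners is $\mathrm{OPT}_{\max}$.

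Let $T(c)$ be a smallest teaching set for $c$, so that $\mathrm{TD}=\max_c|T(c)|$. The queries of a deterministic learner form a teaching set for its target, and its decision tree has at least $|\mathcal H|$ leaves. Hence
$$\mathrm{TD}\le\mathrm{OPT}_{\max},\qquad \mathrm{Ent}(Q)\le\ln|\mathcal H|\le\log_2|\mathcal H|\le\mathrm{OPT}_{\max}.\tag{1}$$

**Definition 2.** Let $0<\theta\le1/2$. A hypothesis $c\in\mathcal H$ is a *$\theta$-center* of a version space $V$ if
$$P\big(h(x)=c(x)\mid h\in V\big)\ge\theta\quad\text{for every }x\in X.$$
The prior $P$ is *$\theta$-centered* if every version space has a $\theta$-center.

A center of $V$ necessarily belongs to $V$. Define the *balance* of $x$ by $b_V(x)=\min_{y=\pm1}P(h(x)=y\mid V)$. Every $\theta$-center $c$ satisfies
$$P\big(h(x)\ne c(x)\mid V\big)\le b_V(x)/\theta.\tag{2}$$
Indeed, either the left side equals $b_V(x)$, or $b_V(x)=P(h(x)=c(x)\mid V)\ge\theta$.

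For halfspaces, $X\subset\mathbb R^d\setminus\{0\}$. A probability density on vectors $w$ induces a prior on the labelings $x\mapsto\operatorname{sgn}\langle w,x\rangle$, and $\mathcal H$ consists of the labelings of positive probability. The *uniform prior* takes $w$ uniform in the unit ball. In that case $\mathcal H$ contains exactly the labelings with positive margin
$$\gamma(h)=\max_{\|w\|=1}\min_{x\in X}h(x)\langle w,x\rangle/\|x\|.$$
Admitting labelings of margin zero could only increase $\mathrm{OPT}_{\max}$. We assume that $X$ spans $\mathbb R^d$; otherwise $d$ may be read as its rank. Then $|\mathcal H|\ge2^d$ under the uniform prior, so $\mathrm{OPT}_{\max}\ge d$.

## 4 Results for Centered Priors

Our main theorem holds for any hypothesis class with a centered prior. It concerns the algorithm *Probe and Sweep* (PaS), described in Section 5. We sketch the argument here and give the full proof in Appendix A.

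**Theorem 3.** Let $P$ be $\theta$-centered. On every run, PaS returns the target $h$ after at most $\mathrm{TD}\,(1+\theta^{-1}\ln(1/P(h)))$ queries. Moreover, let $Q$ be any distribution on $\mathcal H$, and put
$$K=\mathrm{KL}(Q\|P),\qquad L=\mathbb E_{h\sim Q}\ln(1/P(h)).$$
Then
$$N(\mathrm{PaS},Q)=O\Big((\mathrm{TD}+L)\ln m+\mathrm{TD}\,\ln m\,\ln\Big(1+\frac K{\ln^2m}\Big)+\sqrt{\mathrm{TD}\cdot L\cdot K}\Big).\tag{3}$$
In particular,
$$N(\mathrm{PaS},Q)=O\Big((\mathrm{OPT}_{\max}+K)\big(\ln m+\sqrt{\min\{K,\mathrm{OPT}_{\max}\}}\big)\Big).\tag{4}$$
The implied constants depend only on $\theta$, and the algorithm does not depend on $Q$.

**Proof sketch.** Each round tests a center $c$. For each point $x$, we order $T(c)$ so that the probability that the target agrees with $c$ on the first $j$ points, but not on $x$, decays exponentially in $j$.

If counterexamples occur early in most of these orders, sampling finds one cheaply. There are $O(L)$ such rounds on average. Otherwise, querying all of $T(c)$ reveals a long agreeing prefix for many points $x$, and each of them receives credit for the length of its prefix. Reweighting spreads this credit over the whole pool.

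Under $P$, it is exponentially unlikely that a point with much credit is later mislabeled. Under $Q$, therefore, the smallest credit at the last mistake has mean $O(K+\ln m)$. This limits the number of expensive rounds. ∎

For $Q=P$, the bound (3) is $O((\mathrm{TD}+\mathrm{Ent}(P))\ln m)$. Theorem 9 below improves the factor $\ln m$ to $\ln m/\ln\ln m$ in this case. For centered priors in general, no further improvement of that factor is possible.

**Theorem 4.** For infinitely many $m$, there is a class with a $\frac12$-centered prior $P$ on which every learner $\mathcal A$ satisfies
$$N(\mathcal A,P)=\Omega\Big((\mathrm{TD}+\mathrm{Ent}(P))\frac{\ln m}{\ln\ln m}\Big).$$

The proof is in Appendix B. We now turn to halfspaces.

**Lemma 5.** The prior on halfspaces induced by any log-concave density is $(1/e)$-centered.

**Proof.** We use Grünbaum's inequality for log-concave densities: every closed halfspace containing the mean has probability at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007).

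Conditioning on a version space restricts the density to a convex cone, which preserves log-concavity. The mean $z$ of the restricted density lies in the interior of its support. Choose $w$ in that interior, on none of the hyperplanes $x^\perp$ for $x\in X$, and so close to $z$ that $\langle w,x\rangle\langle z,x\rangle\ge0$ for all $x\in X$. The labeling $c$ induced by $w$ belongs to $\mathcal H$. For each $x$, the halfspace $\{v:c(x)\langle v,x\rangle\ge0\}$ contains $z$, so it has conditional probability at least $1/e$. ∎

The next lemma is proved in Section 5.

**Lemma 6.** For halfspaces with the uniform prior and a rational pool, PaS with $\theta=1/4$ can be implemented in expected time polynomial in the encoding length of $X$. The implementation is always correct. Its expected number of queries exceeds the bounds of Theorem 3 by at most one.

**Corollary 7.** Let $P$ be the uniform prior on halfspaces. There are an absolute constant $C$ and an always correct learner $\mathcal A$, running in expected polynomial time, such that the following hold on every rational pool.

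1. If $K=\mathrm{KL}(Q\|P)\le\mathrm{OPT}_{\max}$, then $N(\mathcal A,Q)\le C(\ln m+\sqrt K)\,\mathrm{OPT}_{\max}$.
2. For every $\delta\in[e^{-d},1)$,
$$P\Big\{h:\ N(\mathcal A,h)>C\big(\ln m+\sqrt{\ln(1/\delta)}\big)\,\mathrm{OPT}_{\max}\Big\}<\delta.$$
3. Every target, including the exceptional ones, satisfies $N(\mathcal A,h)\le C(\ln m+\sqrt d)\ln(2/\gamma(h))\,\mathrm{OPT}_{\max}$.

**Proof.** Part 1 follows from (4) and Lemma 6.

Suppose that the set $B$ in part 2 has probability at least $\delta$. Then $Q=P(\cdot\mid B)$ has $K=\ln(1/P(B))\le\ln(1/\delta)\le d\le\mathrm{OPT}_{\max}$. The definition of $B$ now contradicts part 1.

For part 3, let $Q$ be the point mass at $h$ and put $g=\ln(2/\gamma(h))\ge\ln2$. Gonen et al. (2013, Section 4) prove that $P(h)\ge(\gamma(h)/2)^d$, so $K\le dg$. Dividing (4) by $\mathrm{OPT}_{\max}\ge d$ gives $O((1+g)\ln m+\sqrt{dg}+g\sqrt d)$. ∎

For example, if $d\ge\ln^2m$, the factor is $O(\ln m)$ outside a set of targets of probability $m^{-\ln m}$.

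## 5 The PaS algorithm

The algorithm rests on the following way of ordering a teaching set.

**Lemma 8.** Let $P$ be $\theta$-centered, $V$ a version space, $c\in\mathcal H$ and $x\in X$. There is an ordering $\pi_x=(z_1,\dots,z_n)$ of $T(c)$ such that, for all $0\le j\le n$,
$$P\big(h(x)\ne c(x),\ h(z_i)=c(z_i)\ \text{for all } i\le j\mid V\big)\le e^{-\theta j}\,P\big(h(x)\ne c(x)\mid V\big).$$
For $j=n$ the left side is zero. The ordering can be found by computing at most $n$ centers.

**Proof.** Put $W_0=\{h\in V:h(x)\ne c(x)\}$. As long as $W_{j-1}$ is nonempty, it is a version space, so it has a $\theta$-center $c_j\in W_{j-1}$. Since $c_j(x)\ne c(x)$, some $z_j\in T(c)$ satisfies $c_j(z_j)\ne c(z_j)$. Put
$$W_j=\{h\in W_{j-1}:h(z_j)=c(z_j)\}.$$
The center property gives $P(W_j)\le(1-\theta)P(W_{j-1})$. The point $z_j$ is new, because $c_j$ agrees with $c$ on $z_1,\dots,z_{j-1}$. Thus $W_j$ is empty after at most $n$ steps. Append the unused points of $T(c)$ in any order. ∎

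The construction uses no queries. The algorithm has two integer parameters,
$$p=3+\lfloor\ln m\rfloor,\qquad s=1+\big\lceil\theta^{-1}\ln(2m/\theta^2)\big\rceil .$$

> **Algorithm 1: PaS**
>
> Give every $x\in X$ the credit $a(x)=0$. Repeat the following round.
>
> 1. Let $V$ be the version space of all labels seen so far. Find a $\theta$-center $c$ of $V$, the set $T(c)$, and the orderings $\pi_x$ of Lemma 8. Put $n=|T(c)|$.
> 2. Give each $x$ the weight $u(x)=(1+a(x)/p^2)^{-p}$.
> 3. **Probe.** For $k=0,1,2,\dots$:
>    - Put $\lambda=\min\{2^k,n\}$. Independently draw $x$ with probability proportional to $u(x)$, and query the first $\lambda$ points of $\pi_x$.
>    - If an answer contradicts $c$, go to step 4. Otherwise, if $\lambda=n$, return $c$.
> 4. **Sweep.** With probability $\lambda/n$, do the following. Query all of $T(c)$. For every $x\in X$, add $\max\{j(x)-s,0\}$ to $a(x)$, where $j(x)$ is the first position in $\pi_x$ whose label contradicts $c$.

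Labels are stored, so a repeated query is free. The centers may be chosen by any rule, possibly randomized, that sees the target only through earlier answers.

**Proof of Lemma 6.** A partial labeling $y$ extends to a member of $\mathcal H$ exactly when the linear system $y(x)\langle w,x\rangle\ge1$ is feasible. Hence we can test a partial labeling, and extend it one point at a time, in polynomial time.

*Teaching sets.* The vectors inducing $c$ form a full-dimensional polyhedral cone. Deleting redundant constraints one at a time, by linear programming, leaves one pool point for each facet. These points form a teaching set. It is a smallest one: crossing a facet at a generic point changes only the labels of points normal to that facet, so every teaching set contains such a point for each facet.

*Centers.* We use the following result (Kannan et al., 1997). Suppose that a convex body in the unit ball has an efficient separation oracle and contains a known ball of radius $r$. Then its volume can be estimated within a factor $1\pm\epsilon$, with failure probability $\delta$, in time polynomial in $d$, $1/\epsilon$, $\ln(1/\delta)$ and $\ln(1/r)$.

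Apply this to the intersection of the unit ball with the cone of a feasible partial labeling. A solution of the linear system with polynomial encoding length supplies, after scaling, an inner ball with $\ln(1/r)$ polynomial. We can therefore estimate every probability $P(h(x)=y\mid V)$ to within $0.05$.

Whenever the estimate is below $0.3$, impose the label $-y$ on $x$. Also impose the labels that define $V$. An excluded label has true probability below $0.35<1/e$, so the center from Lemma 5 satisfies all these constraints. Extend them to any $c\in\mathcal H$. Each imposed label has probability above $0.65$, and at every other point both labels have probability at least $0.25$. Thus $c$ is a $\frac14$-center. If bad estimates make the constraints infeasible, take any member of $V$ instead.

*Errors and running time.* The procedure returns a member of the given version space even if the estimates fail. Hence the construction in Lemma 8 always terminates, and every round but the last obtains a new label. There are thus at most $(m+1)(m^2+1)$ center computations. The output is always correct, since it has been confirmed on a teaching set. All sampling probabilities are rationals of polynomial length.

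Choose the confidence so that all estimates succeed with probability at least $1-1/m$. Theorem 3 applies to an ideal version of the algorithm that replaces every invalid center by a valid one. For each target, the two versions run identically with probability at least $1-1/m$. Neither queries more than $m$ points, so their expected costs differ by at most one. ∎

### 5.1 A Simpler Algorithm for a Correct Prior

When $Q=P$, probes and weights are unnecessary. It suffices to be greedy while a balanced query exists, and to verify the majority vote otherwise. This is the alternation used by Hegedüs (1995), with votes weighted by $P$. Our contribution here is its analysis.

Fix $\eta_\theta>0$ so small that every $0<\eta\le\eta_\theta$ satisfies
$$2\eta<\theta,\qquad \sqrt{2\eta r}+\sqrt\eta\le\eta^{1/4}\le\tfrac12,\qquad\text{where } r=\lceil\theta^{-1}\ln(1/\eta)\rceil .$$

> **Algorithm 2.** Repeatedly perform any applicable step.
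>
> - **Greedy step.** Query a point $x$ with $b_V(x)\ge\eta$.
> - **Verification.** If $b_V(x)\le2\eta$ for all $x$, let $c$ be the majority vote of $P(\cdot\mid V)$. Query $T(c)$, and return $c$ if it is confirmed.

At a verification, the majority vote equals every $\theta$-center of $V$, because $2\eta<\theta$. In particular, it belongs to $\mathcal H$.

**Theorem 9.** If $P$ is $\theta$-centered and $\eta\le\eta_\theta$, the expected number of queries of Algorithm 2 on a target drawn from $P$ is at most
$$\frac{\mathrm{Ent}(P)}{\eta\ln(1/\eta)}+4\,\mathrm{TD}\Big(1+\frac{\ln m}{\ln(1/\eta)}\Big).$$
For $\eta=\eta_\theta$, this is $O(\mathrm{Ent}(P)+\mathrm{TD}\ln m)$. For $m\ge16$ and $\eta=\min\{\eta_\theta,1/\ln m\}$, it is
$$O\Big((\mathrm{TD}+\mathrm{Ent}(P))\frac{\ln m}{\ln\ln m}\Big)=O\Big(\frac{\ln m}{\ln\ln m}\Big)\,\mathrm{OPT}_{\max}.$$

**Proof.** A greedy step lowers the posterior entropy, in expectation, by the entropy of its answer. This is at least $\eta\ln(1/\eta)$. A verification does not raise the posterior entropy in expectation. This bounds the expected number of greedy steps by the first term.

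To count verifications, put $\Phi(V)=\sum_x\sqrt{b_V(x)}$. This is a concave function of the posterior, so no query raises it in expectation.

Consider a verification that takes $V$ to $V'$. Fix $x$, and write $b=b_V(x)$ and $q=P(h(x)\ne c(x)\mid V')$. Then $b_{V'}(x)\le q$ and $\mathbb Eq=b$. Let $B$ be the event that one of the first $\min\{r,|T(c)|\}$ points of $\pi_x$ contradicts $c$. This event is determined by the answers. A union bound gives $P(B\mid V)\le2\eta r$, and Lemma 8 gives $\mathbb E[q\mathbf 1_{B^c}]\le\eta b$. By Cauchy–Schwarz,
$$\mathbb E\sqrt q\le\sqrt{P(B\mid V)\,\mathbb Eq}+\sqrt{\mathbb E[q\mathbf 1_{B^c}]}\le\eta^{1/4}\sqrt b .$$
Summing over $x$ gives $\mathbb E\,\Phi(V')\le\eta^{1/4}\Phi(V)$.

Let $\Phi_i$ be the potential just before the $i$th verification, or zero if there is none. The run has at most $m+1$ steps, so optional stopping gives $\mathbb E\Phi_i\le m\eta^{(i-1)/4}$. A verification at $V$ fails with probability at most $\sum_xb_V(x)\le\Phi(V)$. The expected number of verifications is therefore at most
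$$1+\sum_{i\ge1}\min\{1,m\eta^{(i-1)/4}\}\le4+\frac{4\ln m}{\ln(1/\eta)}.$$
Each costs at most $\mathrm{TD}$ queries. The last claim uses (1). ∎

For the uniform prior, estimate the balances of the unqueried points to within $\eta/2$, and take a greedy step when an estimate is at least $3\eta/2$. Otherwise verify the center computed in Lemma 6, which is then the majority vote. As in that lemma, this gives an always correct implementation, polynomial in the input length and $1/\eta$, at the price of one more expected query.

## 6 Other Approaches: A Theoretical Comparison

The table compares approximation factors with respect to $\mathrm{OPT}_{\max}$ for halfspaces with the uniform prior, omitting constants.

| Target | Gonen et al. (2013) | This paper |
|---|---|---|
| Drawn from $P$ | $\mathrm{Ent}(P)$ | $\ln m/\ln\ln m$ |
| Drawn from $Q$, with $K\le\mathrm{OPT}_{\max}$ | $\mathrm{Ent}(Q)+K$ | $\ln m+\sqrt K$ |
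| Outside a set of probability $\delta\ge e^{-d}$ | $\ln(1/P(h))$ | $\ln m+\sqrt{\ln(1/\delta)}$ |
| Arbitrary, with margin $\gamma$ | $d\ln(2/\gamma)$ | $(\ln m+\sqrt d)\ln(2/\gamma)$ |

For general classes, the bound of Hegedüs (1995) gives the factor $O(\ln|\mathcal H|/\ln\mathrm{OPT}_{\max})$. For halfspaces this can be nearly linear in $d$, and a direct implementation enumerates $\mathcal H$.

The average-case analyses of greedy learning by Dasgupta (2005) and Golovin and Krause (2011) have factors that grow with $\ln(1/\min_hP(h))$. So do the bounds for misspecified priors of Cuong et al. (2016). These results compete with the optimal *average* cost, which may be smaller than $\mathrm{OPT}_{\max}$, so they neither imply nor follow from ours.

Other work obtains absolute bounds in different settings. Hopkins et al. (2020) use $\tilde O(d\ln m)$ queries, but query points outside the pool. Kumar et al. (2020) obtain $O(d\ln m)$ queries on average under a general position assumption, with all realizable labelings equally likely. They also compute teaching sets from facets, as we do. Black et al. (2025) restrict the normal vector to a known finite set.

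## 7 Discussion

On any pool, most halfspaces can be learned efficiently within a logarithmic factor of the optimal worst-case label complexity. The guarantee degrades gradually as the distribution of the target moves away from the prior.

Three questions remain. First, Theorem 4 is a lower bound relative to $\mathrm{TD}+\mathrm{Ent}(P)$ for an abstract centered prior. It does not exclude a constant factor relative to $\mathrm{OPT}_{\max}$ for typical halfspaces, and we have not shown that the dependence on $K$ is optimal. Second, we do not know whether a purely greedy rule has a similar guarantee. Third, it would be interesting to obtain a dimension-free factor against the optimal average cost.

## References

H. Black, K. G. Larsen, A. Mazumdar, B. Saha and G. So. Actively learning halfspaces without synthetic data. arXiv:2509.20848, 2025.

N. H. Bshouty. Exact learning from an honest teacher that answers membership queries. *Theoretical Computer Science*, 733, 2018.

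K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

N. V. Cuong, N. Ye and W. S. Lee. Robustness of Bayesian pool-based active learning against prior misspecification. arXiv:1603.09050, 2016.

S. Dasgupta. Analysis of a greedy active learning strategy. *Advances in Neural Information Processing Systems 17*, 2005.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50, 1995.

D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011. Revised version: arXiv:1003.3967.

A. Gonen, S. Sabato and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *JMLR*, 14, 2013. arXiv:1208.3561.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

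T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.

R. Kannan, L. Lovász and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11, 1997.

A. Kumar, A. Singla, Y. Yue and Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1, 1994.

## Appendix A. Proof of Theorem 3

Call a round *erroneous* if its center $c$ differs from the target $h$. In an erroneous round, some point of $T(c)$ contradicts $c$. Probing finds such a point at the latest when $\lambda=n$. The positions $j(x)\le n$ are well defined whether or not a sweep reveals them. A round that is not erroneous returns $h$.

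Since $c\in V$, each erroneous round obtains a new label, so there are at most $m$ such rounds. Each of them also multiplies $P(V)$ by at most $1-\theta$. As $P(V)\ge P(h)$ throughout, there are at most $\theta^{-1}\ln(1/P(h))$ erroneous rounds. A round queries only points of $T(c)$. This proves the first claim of the theorem.

Fix a number $\sigma>0$, used only in the analysis. Call an erroneous round *long* if the points with $j(x)>s+\sigma$ carry more than a quarter of the total weight. Otherwise call it *short*. Define two random variables:

- $R$ is the number of long rounds in which a sweep takes place.
- $A$ is the value of $\min_xa(x)$ at the start of the last erroneous round, or zero if there is no such round.

We bound the cost in terms of $R$, then $R$ in terms of $A$, and finally $A$ in terms of $K$.

**Lemma 10.** For every target $h$,
$$N(\mathrm{PaS},h)\le\mathrm{TD}+\frac{12(s+\sigma)}\theta\ln\frac1{P(h)}+3\,\mathrm{TD}\cdot\mathbb E[R\mid h].$$

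**Proof.** The final round costs at most $\mathrm{TD}$. For an erroneous round, condition on $h$ and on everything that precedes step 3. Let $k$ and $\lambda$ be the values at which probing stops. Probing uses at most $\min\{2^{k+1},n\}\le2\lambda$ distinct points, and the expected cost of step 4 is at most $\mathbb E\lambda$. The round therefore costs at most $3\,\mathbb E\lambda$ in expectation.

Suppose that the round is short, and put $k_0=\lceil\log_2(s+\sigma)\rceil$. From index $k_0$ on, each probe finds a contradiction with probability at least $3/4$. Thus $\Pr(k\ge k_0+i)\le4^{-i}$, and
$$\mathbb E\lambda\le2^{k_0}\sum_{i\ge0}2^i4^{-i}\le4(s+\sigma).$$
The bound on the number of erroneous rounds gives the second term.

If the round is long, use $\mathbb E\lambda=n\Pr(\text{sweep})\le\mathrm{TD}\cdot\Pr(\text{sweep})$. Summing over the long rounds gives the third term. ∎

**Lemma 11.** On every run,
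$$R\le1+8p+8p\ln\Big(1+\frac A{p^2}\Big)+\frac{16e\,(p^2+A)}\sigma .$$

**Proof.** Put $U=\sum_xu(x)$, $\nu=\ln(m/U)$ and $\mu=e^{\nu/p}$. Credits never decrease, so $\nu$ starts at zero and never decreases. Define the positive, increasing, convex function
$$\psi(\nu)=\nu+\frac{2p^2}\sigma e^{\nu/p}\qquad(\nu\ge0).$$
We claim that a sweep in a long round raises $\psi$ by at least $1/8$.

The points with $u(x)<U/(8m)$ have total weight at most $U/8$. Hence the points satisfying both $j(x)>s+\sigma$ and $u(x)\ge U/(8m)$ have total weight at least $U/8$. For such a point,
$$1+a(x)/p^2\le(8m/U)^{1/p}\le2\mu,$$
since $p\ge3$. Its credit grows by more than $\sigma$. By Bernoulli's inequality, its weight is multiplied by at most
$$\Big(1+\frac\sigma{2p^2\mu}\Big)^{-p}\le\frac1{1+z},\qquad\text{where } z=\frac\sigma{2p\mu}.$$
So $U$ loses at least a fraction $z/(8(1+z))$ of its value, and $\nu$ grows by at least $z/(8(1+z))$. Since $\psi'(\nu)=1+1/z$, convexity proves the claim.

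At least $R-1$ of these sweeps precede the last erroneous round. At the start of that round, $U\ge(1+A/p^2)^{-p}$. As $p\ge\ln m$, this gives $\mu\le e(1+A/p^2)$. Therefore
$$\frac{R-1}8\le\psi(\nu)\le p+p\ln\Big(1+\frac A{p^2}\Big)+\frac{2e(p^2+A)}\sigma .$$
If there is no erroneous round, then $R=0$ and the bound is trivial. ∎

**Lemma 12.** If the target is drawn from $P$, then $\mathbb E\,e^{\theta A/2}\le2m^2/\theta$.

**Proof.** Given all the answers and random choices so far, the target has distribution $P(\cdot\mid V)$. Let $V_t$ and $a_t$ be the version space and the credits at the start of round $t$, and let $c_t$ be the center of that round. After termination, keep $V_t=\{h\}$ and leave the credits unchanged.

Fix $x$, and write $b_t=b_{V_t}(x)$ and $\Delta=a_{t+1}(x)-a_t(x)$. Let $\mathbb E_t$ and $\Pr_t$ be conditional on the learner's history up to the end of step 2 of round $t$. We claim that
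$$\mathbb E_t\big[b_{t+1}e^{\theta\Delta/2}\big]\le(1+1/m)\,b_t.\tag{5}$$
After termination both sides vanish, so assume that round $t$ is played.

The balance is a concave function of the posterior, so $\mathbb E_tb_{t+1}\le b_t$. Further, $\Delta$ is known at the end of the round, and $b_{t+1}\le P(h(x)\ne c_t(x)\mid V_{t+1})$. The tower property gives the first inequality below. The second uses $\Delta\le\max\{j(x)-s,0\}$, and the third uses Lemma 8 and (2):
$$
\begin{aligned}
\mathbb E_t\big[b_{t+1}(e^{\theta\Delta/2}-1)\big]
&\le\mathbb E_t\big[\mathbf 1\{h(x)\ne c_t(x)\}\,(e^{\theta\Delta/2}-1)\big]\\
&\le\sum_{i\ge1}e^{\theta i/2}\,{\Pr}_t\big(h(x)\ne c_t(x),\ j(x)=s+i\big)\\
&\le\frac{b_t}\theta\sum_{i\ge1}e^{\theta i/2}e^{-\theta(s+i-1)}\\
&\le\frac{2b_t}{\theta^2}\,e^{-\theta(s-1)}\ \le\ \frac{b_t}m .
\end{aligned}
$$
This proves (5). Since $b_1\le1/2$ and $a_1(x)=0$, induction gives $\mathbb E[b_te^{\theta a_t(x)/2}]\le e/2$ for all $t\le m$. By (2), the variable
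$$Y_{t,x}=\mathbf 1\{\text{round $t$ is played and }c_t(x)\ne h(x)\}\;e^{\theta a_t(x)/2}$$
therefore has mean at most $e/(2\theta)$.

If the last erroneous round is round $t$, then $t\le m$. Some $x$ is mislabeled by $c_t$, and $a_t(x)\ge A$. Hence $e^{\theta A/2}\le1+\sum_{t\le m}\sum_xY_{t,x}$ on every run. The right side has mean at most $1+em^2/(2\theta)\le2m^2/\theta$. ∎

**Proof of (3) and (4).** The variable $A$ is a function of the target and of the learner's independent random choices. Replacing $P$ by $Q$ changes only the law of the target, so the divergence between the two joint laws is $K$. Jensen's inequality gives the standard change of measure $\mathbb E_Qf\le K+\ln\mathbb E_Pe^f$. With Lemma 12, this yields
$$\mathbb E_QA\le\frac2\theta\Big(K+\ln\frac{2m^2}\theta\Big)=O(K+p).$$

The bound in Lemma 11 is increasing and concave in $A$. Combining it with Lemma 10, and using $s=O(p)$, we obtain for every $\sigma>0$
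$$N(\mathrm{PaS},Q)=O\Big((\mathrm{TD}+L)\,p+\mathrm{TD}\,p\ln\Big(1+\frac K{p^2}\Big)+\sigma L+\frac{\mathrm{TD}\,(K+p^2)}\sigma\Big).$$
Since $|\mathcal H|\ge2$, we have $L>0$ and may take $\sigma=\sqrt{\mathrm{TD}(K+p^2)/L}$. Each of the last two terms is then at most $\sqrt{\mathrm{TD}\cdot L\cdot K}+p(\mathrm{TD}+L)/2$. As $\ln m\le p=O(\ln m)$, this proves (3).

Write $M=\mathrm{OPT}_{\max}$. By (1), $\mathrm{TD}\le M$ and $L=\mathrm{Ent}(Q)+K\le M+K$. The first term of (3) is thus at most $2(M+K)\ln m$. Since $\ln(1+t)\le\sqrt t$ for $t\ge0$, each of the other two terms is at most
$$\sqrt{MK(M+K)}\le(M+K)\sqrt{\min\{K,M\}}.$$
This proves (4). ∎

## Appendix B. Proof of Theorem 4

Fix an integer $D\ge3$. Take a complete rooted tree of depth $D$ in which every internal vertex has $q=D^2$ children. The pool consists of the vertices other than the root. For each vertex $v$, including the root, let $h_v$ be positive exactly on the pool points that lie on the path from the root to $v$. Let $P$ be uniform on these $m+1$ hypotheses.

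We have $q^D\le m<2q^D$. Hence $D=\Theta(\ln m/\ln\ln m)$ and $\mathrm{Ent}(P)=O(q)$. The children of $v$, together with $v$ if it is not the root, form a teaching set for $h_v$. Thus $\mathrm{TD}\le q+1$.

Given a version space, the vertices whose subtrees have conditional probability above $1/2$ form a path from the root. Let $v$ be its last vertex. The probability that a point is positive equals the probability of its subtree, so $h_v$ is a $\frac12$-center.

By fixing the random choices, it suffices to prove the lower bound for a deterministic learner. We may assume that it never queries a point whose label is already implied. Each positive answer then comes from a deeper vertex than the previous one, so a run has at most $D$ positive answers.

Put $n=\lfloor qD/(2e)\rfloor\ge D$. The answer strings of the different targets are distinct, and none is a prefix of another. Those of length at most $n$ therefore remain distinct when padded to length $n$ with negative answers. Their number is at most
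$$\sum_{i\le D}\binom ni\le\Big(\frac{en}D\Big)^D\le\Big(\frac q2\Big)^D\le\frac{|\mathcal H|}2 .$$
So at least half of the targets require more than $n$ queries. The average cost is at least
$$\frac{qD}{4e}=\Omega\Big((\mathrm{TD}+\mathrm{Ent}(P))\frac{\ln m}{\ln\ln m}\Big).\qquad∎$$
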